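\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}
\title{Gaussian Degraded Relay Channels\\ with Many Unreliable Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scalar Gaussian physically degraded relay channel is studied when the relay
has several helper links to the destination, decoupled from the main channel,
any of which may be absent. Each configuration of helpers has its own set of
messages to be decoded, and these sets need not be nested. For any number of
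helpers and any demands, the capacity region is expressed through the capacity
region of the helper links alone. It has a closed form when each helper is
responsible for one message. The optimal code uses dirty paper coding. For two
helpers we exhibit achievable rates that no sum of two separately encoded
codewords can approach. With one message per helper, the constraints that come
from one-helper problems determine the Gaussian region. An example shows that
this can fail for discrete degraded relay channels.
\end{abstract}

\section{Introduction}
The relay channel (RC) goes back to van der Meulen~\cite{vdM}. Cover and
El~Gamal~\cite{CEG} found its capacity when it is physically degraded, for both
discrete and Gaussian alphabets. In their code the relay decodes the message and
then sends a bin index, which the destination combines with its own noisy
observation. See~\cite{EGK} for later developments.

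A code of this kind fails if a link that it relies on is missing. Codes that use
a cooperation link when it exists, and deliver fewer messages when it does not,
were studied for broadcast and multiple access channels
in~\cite{St14,HS,IS}. Steinberg~\cite{St24} posed the problem for an RC in which
the relay has one extra link to the destination, called a helper. He found the
capacity region for discrete and Gaussian degraded RCs. It is achieved by
superposition coding: the cloud center is decoded in any event, and the satellite
is decoded when the helper delivers its bin index.

Helpers are meant to be bystanders who may decline to take part, so it is natural
for a relay to approach several of them. This paper asks what can be achieved
when an unknown subset of them responds. The possible observations of the
destination are then no longer ordered. In a superposition code a layer is
decoded after the layers beneath it have been removed, and the helper that serves
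a lower layer may be the one that is missing.

We answer the question for the scalar Gaussian degraded RC. The helpers are
modeled by an arbitrary discrete memoryless broadcast channel, decoupled from the
RC, with arbitrary message demands. Theorem~\ref{th:main} shows that this channel
matters only through its own capacity region, and gives the dependence
explicitly. The code precodes each layer against the earlier ones, with
coefficients matched to the noise of the destination. The relay can still decode
all layers at no loss, and the destination can decode any one layer from that
layer's bin index alone. Corollary~\ref{cor:ded} gives the region in closed form
for helpers that serve one message each. In that model, Theorem~\ref{th:sum}
shows that adding separately encoded codewords is not always enough, and
Theorem~\ref{th:dm} shows that the structure of the Gaussian region does not
carry over to all discrete degraded RCs.

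Several unreliable links were considered by Simeone \emph{et al.}~\cite{Sim},
with nested messages and no direct path to the destination, and in multilevel
diversity coding~\cite{YZ}, which has no noisy channel. Our model is also a relay
broadcast channel with a dedicated relay. The capacity regions
in~\cite{Bha,BP,Hu} concern two destinations and rest on a degradation order that
involves both. Razaghi and Caire~\cite{RC} used dirty paper coding for a
multi-antenna broadcast channel with a quantizing relay and one shared link, and
obtained asymptotic sum capacity results. Our proofs borrow the following tools:
Costa's code~\cite{Costa}, applied successively as in~\cite{CS}; the entropy
power inequality (EPI), used as in~\cite{Ber,St24}; random binning as
in~\cite{YAG}; and an inequality of Courtade~\cite{Cou}. The idea of proving a
separation theorem by placing an additive function between a supermodular and a
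submodular one appears in Han's work on correlated sources~\cite{Han}.

\section{Problem Formulation}
Logarithms are binary, $C(x)=\frac12\log(1+x)$, and boldface letters denote
sequences over a block. The Gaussian degraded RC is
\begin{equation}
Y_1=X+Z,\qquad Y=Y_1+X_1+Z_1. \label{eq:chan}
\end{equation}
Here $X$ and $X_1$ are sent by the source and the relay, and $Y_1$ and $Y$ are
received by the relay and the destination. The noises $Z\sim N(0,\sigma_z^2)$ and
$Z_1\sim N(0,\sigma_1^2)$ are independent and memoryless, with positive
variances. Put $\sigma^2=\sigma_z^2+\sigma_1^2$. The power limits are $P>0$ and
$P_1\ge0$.

The helpers can be in one of $K$ configurations. The configuration is fixed
during transmission and is known only to the destination. The relay has a second
input $X_2$, and in configuration $k$ the destination receives $Y_2^{(k)}$ in
addition to $Y$. These outputs are produced by a memoryless channel
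$W(y_2^{(1)},\dots,y_2^{(K)}|x_2)$ with finite alphabets, whose noise is
independent of everything else. We call $W$ the \emph{helper channel}.

There are finitely many independent uniform messages $M=(M_j)_{j\in\cJ}$. In
configuration $k$ the destination must decode those with indices in a given set
$D_k$, where $\bigcup_kD_k=\cJ$. For $A\subseteq\cJ$ we write
$M_A=(M_j)_{j\in A}$, and $w(A)=\sum_{j\in A}w_j$ for any vector $w$.

\begin{definition}
Let $R=(R_j)_{j\in\cJ}$ be nonnegative. An $(n,R,\epsilon)$ code consists of an
encoder, relay functions and decoders
\[
f:\prod_{j\in\cJ}[1:2^{nR_j}]\to\mathbb{R}^n,\qquad
(X_{1,i},X_{2,i})=g_i(Y_1^{i-1}),\qquad
\hat M_{D_k}=\phi_k(\bv Y,\bv Y_2^{(k)}),
\]
such that $\EE\|\bv X\|^2\le nP$, $\EE\|\bv X_1\|^2\le nP_1$, and
$\Pr\{\hat M_{D_k}\ne M_{D_k}\}\le\epsilon$ for every $k$.
\end{definition}

The vector $R$ is achievable if such codes exist for every $\epsilon>0$ and all
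large $n$. The closure of the achievable set is the capacity region
$\mathcal{C}$. In the same way, let $\cH$ be the capacity region of $W$ alone for
the demands $(D_k)$: an encoder that knows all messages chooses $\bv X_2$, and
decoder $k$ sees only $\bv Y_2^{(k)}$.

\begin{remark}\label{rem:down}
Lowering coordinates of an achievable vector keeps it achievable, since unused
message bits can be fixed at their best values. Hence, if $c\in\cH$ and $\eta>0$,
every nonnegative $c'$ with $c'_j\le(c_j-\eta)^+$ for all $j$ is achievable
over~$W$.
\end{remark}

\section{Main Result}
Write $S=R(\cJ)$ for the sum rate, and define
\[
s(r)=\sigma_z^2(2^{2r}-1),\qquad
\Gamma(r)=C\Big(\frac{s(r)}{\sigma^2}\Big),\qquad
\Psi(S)=C\bigg(\frac{P+P_1+2\sqrt{P_1(P-s(S))}}{\sigma^2}\bigg).
\]
Thus $s(r)$ is the power needed to deliver rate $r$ to the relay, and $\Gamma(r)$
is the rate that this power delivers to the destination. Differentiation shows
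that $\Gamma$ is convex, with $\Gamma(0)=0$ and $0<\Gamma'<1$. If $s(S)\le P$,
then
\[
\Delta:=\Psi(S)-\Gamma(S)\ge0 .
\]
Let $\mathcal{R}(\cH)$ be the set of nonnegative vectors $R$ such that, for some
$c\in\cH$,
\begin{subequations}\label{eq:region}
\begin{align}
S&\le C(P/\sigma_z^2),\label{eq:regionA}\\
R(A)&\le c(A)+\Psi(S)-\Gamma\big(R(A^c)\big)\qquad\text{for all }A\subseteq\cJ.
\label{eq:regionB}
\end{align}
\end{subequations}

\begin{theorem}\label{th:main}
For the Gaussian degraded RC~\eqref{eq:chan}, with any helper channel $W$ and any
demands $(D_k)$,
\[
\mathcal{C}=\mathcal{R}(\cH).
\]
\end{theorem}

\noindent The proof is in Section~\ref{sec:proof}. It needs no formula for $\cH$,
and the region is explicit whenever $\cH$ is.

\smallskip\noindent{\bf Discussion}: We look at two cases with nested demands.
\begin{enumerate}
\item One helper of capacity $C_1$, with a message of rate $R_0$ that is always
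needed and one of rate $R_1$ that is needed when the helper is present. Then
$\cH=\{0\}\times[0,C_1]$, and~\eqref{eq:region} becomes
\[
R_0\le\Psi(S)-\Gamma(R_1),\qquad S\le\min\{\Psi(S)+C_1,\;C(P/\sigma_z^2)\}.
\]
This is~\cite[Thm.~2]{St24}, with its two parameters fixed by $\alpha P=s(S)$ and
$\alpha\beta P=s(R_1)$.
\item There are $L$ noiseless helpers, each of capacity $C_1$, and $M_j$,
$0\le j\le L$, is needed whenever at least $j$ of them are present. Separate
coding of the levels is optimal for symmetrical multilevel diversity
coding~\cite{YZ}, so $\cH=\{c\ge0:\ c_0=0,\ \sum_{j\ge1}c_j/j\le C_1\}$.
Substituting this set in~\eqref{eq:region} gives the capacity region.
\end{enumerate}

\section{Dedicated Helpers}\label{sec:ded}
We turn to the basic case in which the demands are not nested. There are $L$
helpers. Helper $l$ is a discrete memoryless link of capacity $C_l$, with its own
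input and independent noise. Any set $A\subseteq[1:L]$ of helpers may be present,
and the destination must then decode $M_0$ and $M_A$.

\begin{corollary}\label{cor:ded}
The capacity region of the RC~\eqref{eq:chan} with $L$ dedicated helpers is the
set of nonnegative $(R_0,\dots,R_L)$ with $S\le C(P/\sigma_z^2)$ and
\begin{equation}
R_0+\sum_{l\in A}(R_l-C_l)+\Gamma\Big(\sum_{l\in[1:L]\setminus A}R_l\Big)\le\Psi(S)
\qquad\text{for all }A\subseteq[1:L].\label{eq:ded}
\end{equation}
\end{corollary}

Indeed, $\cH=\{0\}\times\prod_l[0,C_l]$, and~\eqref{eq:ded}
is~\eqref{eq:regionB} for $A\cup\{0\}$. It implies~\eqref{eq:regionB} for $A$,
because $\Gamma'<1$.

\begin{remark}
The region is unchanged if the relay, but not the source, is told $A$ and obeys
its power limit for each $A$. The relay's actions do not affect $\bv Y_1$, so
Lemma~\ref{lem:bound} below holds for each of its strategies. Together with
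Fano's inequality,
$n(R_0+R(A))\le I(M_0,M_A;\bv Y)+n\sum_{l\in A}C_l+o(n)$, it
gives~\eqref{eq:ded}.
\end{remark}

One may ask whether precoding can be avoided. For $L=2$ and $R_0=0$, call a code
a \emph{sum code} if $\bv X=f_1(M_1)+f_2(M_2)$. The maps $f_1,f_2$, the relay and
the decoders are arbitrary. This class includes additive superposition with any
number of layers per message, combined with time sharing and power control.

\begin{theorem}\label{th:sum}
In the RC~\eqref{eq:chan} with two dedicated helpers, let $P_1=0$ and $R_0=0$.
Take any $R_1,R_2>0$ with $S=C(P/\sigma_z^2)$, and let
\[
C_1=R_1-\Gamma(S)+\Gamma(R_2),\qquad C_2=R_2-\Gamma(R_2).
\]
Then $R\in\mathcal{C}$, but $R$ is not a limit of rates of sum codes with growing
length and vanishing error probability.
\end{theorem}

Each inequality in~\eqref{eq:ded} comes from a problem with one helper. Define
the \emph{reduction to $A$} by keeping only the two configurations $A$ and
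$[1:L]$. This is the problem of~\cite{St24}, with the helpers in $A$ made part of
the reliable channel and the others merged into one unreliable helper. By
Theorem~\ref{th:main}, the reduction to $A$ already imposes~\eqref{eq:regionA}
and inequality~\eqref{eq:ded} for $A$. So the Gaussian capacity region is the
intersection of the capacity regions of its $2^L$ reductions. The reductions are
solved in~\cite{St24} for every discrete degraded RC, and their intersection is
the obvious candidate for the region in that case too. It can be too large.

\begin{theorem}\label{th:dm}
There is a discrete memoryless degraded RC with $|\mathcal{X}|=4$ and two
dedicated helpers for which $(R_0,R_1,R_2)=(0,1,1)$ lies in the capacity region
of every reduction, but not in the capacity region of the full problem.
\end{theorem}

\noindent Theorems~\ref{th:sum} and~\ref{th:dm} are proved in
Sections~\ref{sec:sum} and~\ref{sec:dm}.

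\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}
Each direction uses one classical fact about submodular functions.

\begin{lemma}\label{lem:sub}
Let $F$ be submodular on the subsets of $\cJ$, with $F(\emptyset)=0$.
\begin{enumerate}
\item[(a)] (Frank~\cite{Frank}) If $\Phi\le F$ is supermodular and
$\Phi(\emptyset)=0$, there is a real vector $w$ with $\Phi(A)\le w(A)\le F(A)$
for all $A$.
\item[(b)] (Edmonds~\cite{Edm}) If $w(A)\le F(A)$ for all $A$, then $w$ is
dominated coordinatewise by a convex combination of the vectors $w^\pi$. Here
$\pi$ ranges over the orderings of $\cJ$, and
$w^\pi_{\pi(i)}=F(\{\pi(1),\dots,\pi(i)\})-F(\{\pi(1),\dots,\pi(i-1)\})$.
\end{enumerate}
\end{lemma}

For $R$ satisfying~\eqref{eq:regionA}, we apply the lemma to
\begin{equation}
F(\emptyset)=0,\qquad F(A)=\Psi(S)-\Gamma\big(S-R(A)\big)\quad(A\ne\emptyset).
\label{eq:F}
\end{equation}
The last expression is a concave function of $R(A)$, hence submodular. Its value
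at $\emptyset$ is $\Delta\ge0$, and lowering that value to $0$ preserves
submodularity.

\subsection{Converse part of Theorem~\ref{th:main}}
Let $R\in\mathcal{C}$. Take codes of growing length $n$ whose rates tend to $R$
and whose error probabilities tend to zero. After passing to a subsequence, all
the limits
\[
\Phi(A)=\lim\tfrac1nI(M_A;\bv Y),\qquad
E(A)=\lim\tfrac1nH(M_A|\bv Y)=R(A)-\Phi(A)
\]
exist. The function $E$ is nondecreasing and submodular, so $\Phi$ is
supermodular.

\begin{lemma}\label{lem:bound}
Inequality~\eqref{eq:regionA} holds, and $\Phi\le F$.
\end{lemma}

\begin{IEEEproof}
For each $k$, $M-\bv Y_1-(\bv Y,\bv Y_2^{(k)})$ is a Markov chain. Every message
is demanded in some configuration, so Fano's inequality gives
$H(M|\bv Y_1)=o(n)$. Therefore, for every $A$,
\begin{equation}
h(\bv Y_1|M_A)=h(\bv Z)+nR(A^c)+o(n).\label{eq:relay}
\end{equation}
Let $\hat X_i=\EE[X_i|Y_1^{i-1}]$ and $d=\frac1n\sum_i\EE(X_i-\hat X_i)^2$. Then
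\[
h(\bv Y_1)\le\sum_ih(Y_{1,i}-\hat X_i)\le\frac n2\log2\pi e(d+\sigma_z^2).
\]
Comparing with~\eqref{eq:relay} for $A=\emptyset$ gives $d\ge s(S)-o(1)$. Since
$\frac1n\sum_i\EE\hat X_i^2\le P-d$, we get $s(S)\le P$, which
is~\eqref{eq:regionA}. As $X_{1,i}$ is a function of $Y_1^{i-1}$,
\[
\frac1n\sum_i\EE X_iX_{1,i}=\frac1n\sum_i\EE\hat X_iX_{1,i}\le\sqrt{P_1(P-d)} .
\]
Bounding the entropy of $\bv Y$ by its second moment, we obtain
\begin{equation}
\tfrac1nh(\bv Y)\le\tfrac12\log2\pi e\sigma^2+\Psi(S)+o(1).\label{eq:hY}
\end{equation}
In the other direction,
\begin{align}
\frac1nh(\bv Y|M_A)
&\ge\frac1n\sum_ih(Y_i|M_A,Y^{i-1},Y_1^{i-1})
\stackrel{(a)}{=}\frac1n\sum_ih(Y_{1,i}+Z_{1,i}|M_A,Y_1^{i-1})\nonumber\\
&\stackrel{(b)}{\ge}\frac12\log\Big(2^{\frac2nh(\bv Y_1|M_A)}+2\pi e\sigma_1^2\Big)
\stackrel{(c)}{=}\frac12\log2\pi e\sigma^2+\Gamma(R(A^c))+o(1).\label{eq:hYM}
\end{align}
In $(a)$, $Y_1^{i-1}$ determines $X_1^i$, so $Y^{i-1}$ adds only the independent
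noise $Z_1^{i-1}$. Step $(b)$ applies the conditional EPI~\cite[Sec.~2.2]{EGK} to
each term, and then Jensen's inequality to the convex function
$x\mapsto\log(2^{2x}+2\pi e\sigma_1^2)$. Step $(c)$ is~\eqref{eq:relay}.
Subtracting~\eqref{eq:hYM} from~\eqref{eq:hY} finishes the proof.
\end{IEEEproof}

Lemma~\ref{lem:sub}(a) now provides $w$ with $\Phi(A)\le w(A)\le F(A)$. Set
$c_j=(R_j-w_j)^+$. Then $R(A)-c(A)\le w(A)\le F(A)$, so~\eqref{eq:regionB} holds.
Also, with $A^+=\{j\in A:c_j>0\}$,
\begin{equation}
c(A)=R(A^+)-w(A^+)\le E(A^+)\le E(A).\label{eq:cE}
\end{equation}

It remains to show that $c\in\cH$. We convert the given code into a code for $W$
alone, using~\cite[Thm.~1]{YAG}. That theorem concerns $N$ independent copies of
finite-valued variables $((M_j)_j,T)$. Each sequence $M_j^N$ is randomly binned
at rate $r_j$, independently for different $j$. If $r(A)<H(M_A|T)$ for every
nonempty $A$, then the bin indices become jointly uniform and independent of
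$T^N$, in expected total variation, as $N\to\infty$.

Fix $\eta>0$ and let $\cJ'=\{j:c_j>2\eta\}$. By~\eqref{eq:cE} and Fano's
inequality, we can fix one code of the sequence for which
\[
H(M_A|\bv Y)>n(c(A)-\eta)\quad\text{for all }A,\qquad
H(M_{D_k}|\bv Y,\bv Y_2^{(k)})<n\eta\quad\text{for all }k.
\]
Both sets of inequalities remain true when $\bv Y$ is replaced by a sufficiently
fine finite quantization $T$. For the first this is data processing, and for the
second it is martingale convergence.

Take $N$ independent copies of $(M,T,\bv X_2,\bv Y_2^{(1)},\dots,\bv Y_2^{(K)})$.
For $j\in\cJ'$, randomly bin $M_j^N$ into a pair $(\tilde M_j,Q_j)$ of
$Nn(c_j-2\eta)$ and $Nn\eta$ bits. For nonempty $A\subseteq\cJ'$ the total bin
rate is $n(c(A)-|A|\eta)<H(M_A|T)$. By the quoted theorem and Slepian--Wolf
coding, there are binnings with the following two properties as $N\to\infty$.
\begin{enumerate}
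\item[(i)] The law of $(\tilde M,Q,T^N)$ is within $o(1)$ in total variation of
the law under which these three are independent and $\tilde M,Q$ are uniform.
\item[(ii)] For $j\in D_k\cap\cJ'$, the sequence $M_j^N$, and hence $\tilde M_j$,
is recovered with error probability $o(1)$ from $Q_j$, $T^N$ and the $N$ copies
of $\bv Y_2^{(k)}$.
\end{enumerate}

Now regard $\tilde M$ as a uniform message vector, and $(Q,T^N)$ as independent
randomness shared by the encoder and all decoders. The encoder draws the $N$
copies of $\bv X_2$ from their conditional law given $(\tilde M,Q,T^N)$, with an
arbitrary choice on null events, and sends them over $W$. In the original system
too, the outputs of $W$ depend on the other variables only through its input. So
by (i) the joint laws in the two systems differ by $o(1)$, and the decoders in
(ii) still have error probability $o(1)$. Fix the shared and the private
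randomness so that the sum of the $K$ error probabilities does not exceed its
mean. This gives deterministic codes of length $Nn$ with rates $(c_j-2\eta)^+$,
and padding covers the other lengths. Letting $\eta\to0$ gives $c\in\cH$. \qed

\subsection{Direct part of Theorem~\ref{th:main}}
Let $R$ and $c\in\cH$ satisfy~\eqref{eq:region}. Messages of rate zero can be
discarded, so assume that all $R_j>0$. For the function~\eqref{eq:F}, the vector
$w^\pi$ is obtained by adding $\Delta$ to coordinate $\pi(1)$ of the vector
$v^\pi$ defined by
\[
v^\pi_{\pi(i)}=\Gamma\Big(\sum_{i'\ge i}R_{\pi(i')}\Big)
-\Gamma\Big(\sum_{i'>i}R_{\pi(i')}\Big).
\]
Note that $0<v_j^\pi<R_j$. By Lemma~\ref{lem:sub}(b), applied to $R-c$, there are
a probability vector $(\theta_\pi)$ and numbers $\beta_j\ge0$ with
\begin{equation}
R_j-\sum_\pi\theta_\pi v_j^\pi\le c_j+\beta_j,\qquad\sum_j\beta_j=\Delta.
\label{eq:budget}
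\end{equation}
In the code below, layers encoded in the order $\pi$ deliver rate $v_j^\pi$ of
message $j$ directly to the destination. The rest is forwarded by the relay,
through $W$ and through $X_1$, as~\eqref{eq:budget} permits.

\subsubsection{Auxiliary variables}
Fix an ordering $\pi$, label the messages $1,\dots,J$ in this order, and omit the
superscript $\pi$. Put
\[
t_j=s(R_{j+1}+\dots+R_J),\qquad p_j=t_{j-1}-t_j,\qquad
\lambda_j=\frac{p_j}{t_{j-1}+\sigma^2},
\]
so that $t_0=s(S)$ and $t_J=0$. Let $X_0\sim N(0,1)$ and $V_j\sim N(0,p_j)$ be
independent, and set
\begin{equation}
U_j=V_j+\lambda_j\sum_{i<j}V_i,\qquad
X=\sqrt{P-s(S)}\,X_0+\sum_jV_j,\qquad X_1=\sqrt{P_1}\,X_0.\label{eq:inputs}
\end{equation}
The vectors $U^j=(U_1,\dots,U_j)$ and $V^j$ determine each other. A receiver that
knows $X_0$ can subtract its contribution. This leaves
$\tilde Y_1=\sum_jV_j+Z$ at the relay and $\tilde Y=\tilde Y_1+Z_1$ at the
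destination. With $\rho_j=I(U_j;U^{j-1})<\infty$, we have
\begin{subequations}
\begin{align}
I(X_0;Y)&=\Psi(S)-\Gamma(S)=\Delta,\label{eq:I0}\\
I(U_j;\tilde Y_1,U^{j-1})&=\rho_j+C\big(p_j/(t_j+\sigma_z^2)\big)=\rho_j+R_j,
\label{eq:I1}\\
I(U_j;\tilde Y)=I(U_j;\tilde Y,U^{j-1})&=\rho_j+C\big(p_j/(t_j+\sigma^2)\big)
=\rho_j+v_j.\label{eq:I2}
\end{align}
\end{subequations}
Only the first equality in~\eqref{eq:I2} needs comment. It is Costa's
observation~\cite{Costa}. The variable
\[
U_j-\lambda_j\tilde Y=(1-\lambda_j)V_j-\lambda_j\Big(\sum_{i>j}V_i+Z+Z_1\Big)
\]
is uncorrelated with $U^{j-1}$, and its covariance with $\tilde Y$ is
$p_j-\lambda_j(t_{j-1}+\sigma^2)=0$. It is therefore independent of
$(\tilde Y,U^{j-1})$.

\subsubsection{Code construction}
Fix $\eta>0$, small enough for the message rates below to be positive.
Transmission takes $B+1$ blocks of length $n$, and the last block carries dummy
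messages. Each block has one segment of length $n'=\theta_\pi n$ for each $\pi$
with $\theta_\pi>0$. We ignore rounding. All codewords in all segments and blocks
are drawn independently.
\begin{itemize}
\item In a segment with ordering $\pi$, message $j$ contributes a fresh piece
$m_j$ of $n'(R_j-3\eta)$ bits. It consists of a \emph{direct part} of
$n'(v_j^\pi-2\eta)$ bits and a \emph{bin index} of $n'(R_j-v_j^\pi-\eta)$ bits.
\item For each $m_j$, draw codewords $\bv u_j(m_j,\ell)$, $\ell\in[1:\Lambda_j]$,
i.i.d.\ from the law of $U_j$, where $\Lambda_j=2^{n'(\rho_j+\eta)}$.
\item By~\eqref{eq:budget}, the bin indices of message $j$ in one block hold at
most $n(c_j+\beta_j-\eta)$ bits. Split them into two strings, of at most
$n(c_j-\eta/2)^+$ and $n(\beta_j-\eta/2)^+$ bits. For the first strings, fix a
code of length $n$ for $W$ with vanishing error probability
(Remark~\ref{rem:down}).
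\item The second strings of block $b-1$ together form an index $q_b$, with $q_1$
fixed. Its rate is either zero or less than $\Delta$. For block $b$, draw
codewords $\bv x_0(q)$ of length $n$, i.i.d.\ $N(0,1)$.
\end{itemize}

\subsubsection{Coding}
The source and the relay act as follows in block $b$.

\noindent{\bf Encoder}: In each segment it selects codewords
$\bv u_1,\dots,\bv u_J$ in turn, by the likelihood rule of~\cite{SCP}. Given the
selected $\bv u^{j-1}$, it picks $\bv u_j=\bv u_j(m_j,\ell)$ with probability
proportional to the density ratio
\[
r_\ell=\frac{p(\bv u_j(m_j,\ell)\,|\,\bv u^{j-1})}{p(\bv u_j(m_j,\ell))}.
\]
It forms $\bv x$ from $\bv u^J$ and $\bv x_0(q_b)$ according
to~\eqref{eq:inputs}.

We compare this rule with an \emph{ideal} experiment. There, $\ell$ is chosen
uniformly, the chosen codeword is drawn from $p(\cdot|\bv u^{j-1})$, and the
other codewords are drawn as before. Given the codebook, the ideal $\ell$ has the
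law used by the encoder. The ideal codebook has density
$\Lambda_j^{-1}\sum_\ell r_\ell$ with respect to the actual one. Suppose that the
earlier layers are ideal, and split each $r_\ell$ according to whether it exceeds
$\tau=2^{n'(\rho_j+\eta/2)}$. Given $\bv u^{j-1}$, the $r_\ell$ are independent
with mean one, and the part below $\tau$ has second moment at most $\tau$. So the
total variation distance between the two experiments is
\[
\frac12\EE\Big|\frac1{\Lambda_j}\sum_\ell r_\ell-1\Big|
\le\frac12\sqrt{\frac{\tau}{\Lambda_j}}
+\Pr\Big\{\frac{p(\bv U_j|\bv U^{j-1})}{p(\bv U_j)}>\tau\Big\},
\]
where $\bv U^j$ is i.i.d.\ with the law of $U^j$. Both terms vanish, the second
by the law of large numbers. Replacing the layers one at a time, we may analyze
the ideal experiment. In it the selected codewords are i.i.d.\ with the law
in~\eqref{eq:inputs}, and all other codewords are independent of them and of the
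noise. Hence the usual threshold decoder identifies a selected codeword with
vanishing error probability whenever the rate of the candidate list is below the
mutual information between the codeword symbol and the observation.

\noindent{\bf Relay}: Having decoded block $b-1$, it knows $q_b$ and sends
$\sqrt{P_1}\,\bv x_0(q_b)$. It also sends the first strings of block $b-1$ with
the code for $W$. At the end of block $b$ it forms $\tilde{\bv y}_1$. In each
segment it decodes $(m_j,\ell)$ for $j=1,\dots,J$ in turn, from
$(\tilde{\bv y}_1,\bv u^{j-1})$. The list has rate $R_j+\rho_j-2\eta$, so this
succeeds by~\eqref{eq:I1}.

\subsubsection{Decoding at the destination}
In every configuration $k$, the destination first decodes all the $q_b$, which is
possible by~\eqref{eq:I0}, and forms $\tilde{\bv y}$. From $\bv y_2^{(k)}$ it
decodes the first strings of the messages in $D_k$. It now has all bin indices of
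these messages. For $j\in D_k$, in each segment, it searches over the direct part
of $m_j$ and over $\ell$, using $\tilde{\bv y}$ alone. The list has rate
$v_j^\pi+\rho_j-\eta$, so this succeeds by~\eqref{eq:I2}. No other layer has to
be decoded.

The number of decoding steps does not depend on $n$, so the probability that any
of them fails tends to zero. Replace by zero any source or relay block whose
power exceeds $(1+\eta)P$ or $(1+\eta)P_1$, respectively. This happens with
vanishing probability. After appending $\eta n(B+1)$ silent channel uses, both
power limits hold surely. Finally, fix the codebooks and the encoder's randomness
so that the sum of the error probabilities does not exceed its mean. The
resulting rates are $(R_j-3\eta)B/((B+1)(1+\eta))$. Letting $B\to\infty$ and
$\eta\to0$ gives $R\in\mathcal{C}$. \qed

\section{Proof of Theorem~\ref{th:sum}}\label{sec:sum}
Here $\Psi(S)=\Gamma(S)$. Condition~\eqref{eq:ded} holds with equality for
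$A=\emptyset$, $\{1\}$ and $\{1,2\}$. For $A=\{2\}$ it reads
$\Gamma(R_1)+\Gamma(R_2)\le\Gamma(S)$, which follows from convexity and
$\Gamma(0)=0$. Hence $R\in\mathcal{C}$.

Let $\cN(\bv V)=2^{\frac2nh(\bv V)}/(2\pi e)$ denote entropy power.
Courtade~\cite[Thm.~4]{Cou} proved that, for independent random vectors
$\bv V,\bv V',\bv G'$ in $\mathbb{R}^n$ with $\bv G'$ Gaussian,
\begin{equation}
\cN(\bv V+\bv G')\,\cN(\bv V'+\bv G')\ge
\cN(\bv V)\,\cN(\bv V')+\cN(\bv V+\bv V'+\bv G')\,\cN(\bv G').\label{eq:cou}
\end{equation}
Suppose that a sequence of sum codes as in the theorem exists. Put
$a=\sigma_z^2$, $b=\sigma^2$, $u=(a+b)/2$, $p=s(R_2)\in(0,P)$, and
\[
\gamma(t)=\frac{t(P+t)}{p+t}=t+(P-p)\frac{t}{p+t}.
\]
Let $\bv G$ be an independent standard Gaussian vector. For $t\in\{a,u,b,a+b\}$
and $l=1,2$, define along a subsequence
\[
N(t)=\lim\cN(\bv X+\sqrt t\,\bv G),\qquad
N_l(t)=\lim\cN(f_l(M_l)+\sqrt t\,\bv G).
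\]
All these quantities lie in $[t,P+t]$. By the EPI, $N(t)-t$ and $N_l(t)-t$ are
nondecreasing in $t$.

Equation~\eqref{eq:relay} gives $N(a)=P+a$ and $N_2(a)=p+a$. Hence $N(t)=P+t$ for
all four values of $t$. Since $P_1=0$, the output $\bv Y$ is $\bv X$ plus noise
of variance $b$. Fano's inequality in configuration $\{l\}$ gives
$I(M_l;\bv Y)\ge n(R_l-C_l)-o(n)$. For $l=1$ and $l=2$ this means
\[
\frac{N(b)}{N_2(b)}\ge\frac{P+b}{p+b},\qquad
\frac{N(b)}{N_1(b)}\ge\frac{p+b}{b}.
\]
The first inequality gives $N_2(b)\le p+b$, so $N_2(u)=p+u$ by monotonicity. The
second gives $N_1(b)\le\gamma(b)$. The messages are independent, so
$I(M_1;\bv X+\sqrt u\,\bv G)\le I(M_1;\bv X+\sqrt u\,\bv G\,|M_2)$. In the limit
this is $N(u)/N_2(u)\le N_1(u)/u$, or $N_1(u)\ge\gamma(u)$.

In~\eqref{eq:cou}, take $\bv V$ to be $f_1(M_1)$ plus white Gaussian noise of
variance $u$, take $\bv V'$ to be $f_2(M_2)$ plus such noise of variance $a$, and
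let $\bv G'$ be white with variance $b-u$. As $a+b-u=u$, we get
\[
N_1(b)N_2(u)\ge N_1(u)N_2(a)+(b-u)N(a+b).
\]
With the values and bounds found above, this implies $D(u)\ge0$, where
\[
D(t)=\gamma(b)(p+a+b-t)-\gamma(t)(p+a)-(b-t)(P+a+b).
\]
Substitution shows that $D(a)=D(b)=0$. But $\gamma$ is strictly concave, so $D$
is strictly convex and $D(u)<0$. This is a contradiction. \qed

\section{Proof of Theorem~\ref{th:dm}}\label{sec:dm}
The input is a pair of bits, $X=(X',X'')$. The relay receives $Y_1=X$, so the
channel is degraded, and $X_1$ is constant. The destination receives $Y=(T,O)$.
Here $T$ is independent of the input and equals $1,2,3$ with probabilities
$\frac23,\frac16,\frac16$. In these three cases $O$ equals $X'$, $X''$ and
$X'\oplus X''$, respectively. Let $C_1=\frac13$ and $C_2=\frac23$.

\subsection{The reductions}
Take $X$ uniform, so that $I(X;Y)=1$, and put $C_A=\sum_{l\in A}C_l$. Give the
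reliable links independent capacity-achieving inputs. By~\cite[Thm.~1]{St24}, a
rate vector lies in the capacity region of the reduction to $A$ if, for some $U$
with $U-X-Y$,
\[
R_0+R(A)\le I(U;Y)+C_A,\qquad
S\le\min\{I(X;Y)+C_1+C_2,\ H(X),\ I(U;Y)+C_A+H(X|U)\}.
\]
The vector $(0,1,1)$ meets these conditions with $U$ constant for $A=\emptyset$,
and with $U=X$ for $A=\{1,2\}$. For $A=\{1\}$ and $A=\{2\}$ it meets them with
$U=X'$, since $I(X';Y)=\frac23$.

\subsection{The full problem}
Suppose that codes with vanishing error probability have rates tending to
$(0,1,1)$. All messages can be recovered from $\bv X$, so $H(\bv X)\ge2n-o(n)$
and $H(\bv X|M_1)\ge n-o(n)$. In particular $H(\bv X')\ge n-o(n)$. Independence
of the messages gives $I(M_1;\bv X')+I(M_2;\bv X')\le H(\bv X')$, and hence
\begin{equation}
H(\bv X'|M_1)+H(\bv X'|M_2)\ge n-o(n).\label{eq:split}
\end{equation}
Fano's inequality in configuration $\{l\}$ gives
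$n(1-C_l)-o(n)\le I(M_l;\bv O|\bv T)\le n-H(\bv O|M_l,\bv T)$. Thus
\begin{equation}
H(\bv O|M_l,\bv T)\le nC_l+o(n),\qquad l=1,2.\label{eq:fanoO}
\end{equation}

We use the following consequence of the chain rule. For any sequence $\bv V$,
variable $Q$ and index set $\mathcal{I}$, we have
$H(\bv V_{\mathcal I}|Q)\ge\sum_{i\in\mathcal I}H(V_i|V^{i-1},Q)$. So if a random
set $\mathcal{I}$, independent of $(\bv V,Q)$, contains each index with
probability $\kappa$, then the mean of $H(\bv V_{\mathcal I}|Q)$ is at least
$\kappa H(\bv V|Q)$.

For a fixed value $\bv t$ of $\bv T$, let $\mathcal I=\{i:t_i=1\}$, and let
$\bv O(\bv t)$ be the corresponding output. Then
\[
H(\bv O(\bv t)|M_1)\ge H(\bv X'_{\mathcal I}|M_1)
+H(\bv X''_{\mathcal I^c}|\bv X',M_1).
\]
Averaging over $\bv t$ gives
\[
H(\bv O|M_1,\bv T)\ge\tfrac23H(\bv X'|M_1)+\tfrac13H(\bv X''|\bv X',M_1)
=\tfrac13H(\bv X'|M_1)+\tfrac13H(\bv X|M_1).
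\]
By~\eqref{eq:fanoO} with $C_1=\frac13$, it follows that $H(\bv X'|M_1)=o(n)$.

Next, let $\bar{\bv t}$ be $\bv t$ with the values $2$ and $3$ exchanged. It has
the same probability as $\bv t$. Each of $\bv O(\bv t)$ and $\bv O(\bar{\bv t})$
contains $\bv X'_{\mathcal I}$, and together they determine $\bv X'$. By
submodularity of entropy,
\[
H(\bv O(\bv t)|M_2)+H(\bv O(\bar{\bv t})|M_2)\ge
H(\bv X'|M_2)+H(\bv X'_{\mathcal I}|M_2).
\]
Averaging gives $H(\bv O|M_2,\bv T)\ge\frac56H(\bv X'|M_2)$.
By~\eqref{eq:fanoO} with $C_2=\frac23$, we get
$H(\bv X'|M_2)\le\frac45n+o(n)$. The left side of~\eqref{eq:split} is therefore
at most $\frac45n+o(n)$, a contradiction. \qed

\begin{thebibliography}{99}
\bibitem{vdM} E.~C. van der Meulen, ``Three-terminal communication channels,''
\emph{Adv. Appl. Prob.}, vol.~3, no.~1, 1971.
\bibitem{CEG} T.~M. Cover and A.~El Gamal, ``Capacity theorems for the relay
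channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.
\bibitem{EGK} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}.
Cambridge University Press, 2011.
\bibitem{St14} Y.~Steinberg, ``Channels with cooperation links that may be
absent,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.
\bibitem{HS} W.~Huleihel and Y.~Steinberg, ``Channels with cooperation links that
may be absent,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.
\bibitem{IS} D.~Itzhak and Y.~Steinberg, ``The broadcast channel with degraded
message sets and unreliable conference,'' \emph{IEEE Trans. Inf. Theory},
vol.~67, no.~9, 2021.
\bibitem{St24} Y.~Steinberg, ``Relay channels with unreliable helpers,''
arXiv:2401.09256, 2024.
\bibitem{Sim} O.~Simeone, O.~Somekh, E.~Erkip, H.~V. Poor, and S.~Shamai,
``Robust communication via decentralized processing with unreliable backhaul
links,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~7, 2011.
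\bibitem{YZ} R.~W. Yeung and Z.~Zhang, ``On symmetrical multilevel diversity
coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.
\bibitem{Bha} S.~R. Bhaskaran, ``Gaussian degraded relay broadcast channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.
\bibitem{BP} A.~Behboodi and P.~Piantanida, ``Cooperative strategies for
simultaneous and broadcast relay channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~59, no.~3, 2013.
\bibitem{Hu} B.~Hu, K.~Wang, Y.~Ma, and Y.~Wu, ``On the capacity regions of
degraded relay broadcast channels with and without feedback,'' \emph{Entropy},
vol.~22, no.~7, 2020.
\bibitem{RC} P.~Razaghi and G.~Caire, ``Relay strategies based on
cross-determinism for the broadcast relay channel,'' arXiv:1010.1985, 2010.
\bibitem{Costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans.
Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{CS} G.~Caire and S.~Shamai, ``On the achievable throughput of a
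multiantenna Gaussian broadcast channel,'' \emph{IEEE Trans. Inf. Theory},
vol.~49, no.~7, 2003.
\bibitem{Ber} P.~P. Bergmans, ``A simple converse for broadcast channels with
additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2,
1974.
\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via
output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60,
no.~11, 2014; arXiv:1203.0730.
\bibitem{Cou} T.~A. Courtade, ``Strengthening the entropy power inequality,''
arXiv:1602.03033, 2016 (theorem numbering as in this version). Journal version:
``A strong entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~64,
no.~4, 2018.
\bibitem{Han} T.~S. Han, ``Slepian--Wolf--Cover theorem for networks of
channels,'' \emph{Information and Control}, vol.~47, no.~1, 1980.
\bibitem{Frank} A.~Frank, ``An algorithm for submodular functions on graphs,''
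\emph{Ann. Discrete Math.}, vol.~16, 1982.
\bibitem{Edm} J.~Edmonds, ``Submodular functions, matroids, and certain
polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon
and Breach, 1970.
\bibitem{SCP} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for
lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.
\end{thebibliography}
\end{document}
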